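# Short proofs for the mean-field theory of FedCBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCBO is a consensus-based method for clustered federated learning due to Carrillo, García Trillos, Li and Zhu. Its analysis consists of three theorems: the mean-field equations are well posed, the particle system converges to them, and their solutions concentrate near the global minimizers of the losses. We give short, self-contained proofs of all three under weaker hypotheses. The first two follow from one inequality that compares a consensus point with a fixed vector. The mean-field limit then needs no compactness, stopping time, exceptional event or uniform moment bound for the interacting particles, and the coupling error has order $N^{-1/2}$ under fourth moments. For the third theorem, a cubic barrier and two completed squares replace the usual region-by-region estimate of the mass near a minimizer.

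## 1. Introduction

Federated learning trains models on data that remain on the devices of many users [17]. When the users fall into groups with different data distributions, one wants a model for each group, although nobody knows the groups. This is the clustered federated learning problem [9, 20]. With two groups, it asks for simultaneous minimizers of two possibly non-convex losses $L_1,L_2$ on $\mathbb R^d$.

Consensus-based optimization (CBO) [18, 3] minimizes a loss $L$ by driving noisy particles toward their average with weights $e^{-\alpha L}$, called the consensus point. For large $\alpha$ this average favors the best particles. In the FedCBO system of Carrillo, García Trillos, Li and Zhu [4], each particle averages over the whole population using its own loss, and also follows the gradient of that loss. No particle needs to know the group of another.

The theory of this system is contained in Theorems 2.1–2.3 of [4]. (Our numbering and comparisons refer to the preprint of May 2023.) The proofs face two obstacles. The consensus point is a ratio with a possibly small denominator, so it is not a globally Lipschitz function of the population. Also, the noise is degenerate, so it is not evident that any mass stays near a minimizer. We remove each obstacle with one elementary inequality.

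### 1.1. Contributions and related works

#### 1.1.1. Contributions

**(1)** We bound the distance from a consensus point to a fixed vector, with a constant independent of the population (Lemma 3.1). Well-posedness follows by Picard iteration.

**(2)** We apply the same bound to the empirical measure, taking the mean-field consensus point as the fixed vector. The constant is deterministic and the remainders are controlled by two averages of independent variables. The mean-field limit thus reduces to two variance computations and Grönwall's inequality.

**(3)** We show that $(r^2-|x|^2)_+^3$ is a barrier for the dynamics (Lemma 4.1). The computation treats the consensus and gradient terms together and has no cases. A continuity argument with a constant threshold then gives concentration.

We use no lemma from [4] or from other work on CBO. The outside inputs are the theory of SDEs with Lipschitz coefficients, Banach's fixed point theorem, and the law of large numbers for empirical measures. The superposition principle for linear equations is used only for uniqueness of weak solutions, in Appendix A.

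#### 1.1.2. Related work on well-posedness and mean-field limits

Well-posedness of mean-field CBO was proved in [3] by freezing the consensus point and applying the Leray–Schauder theorem, and [4] follows this route. Baldi [1] replaces compactness by a truncation on the space of measures, and [11] treats CBO within a general theory of McKean–Vlasov equations. We take from [3] the frozen equation, the linear growth of the consensus point and the Jensen bound on its denominator.

For the mean-field limit, [4] adapts the compactness argument of Huang and Qiu [12]. Sznitman's synchronous coupling [22], which we also use, has been applied to CBO on an event of high probability [6] and with stopping times [14].

The closest work, and the simplest earlier proof we know, is that of Gerber, Hoffmann and Vaes [8]. It is extended to several species in [13] and to other CBO variants in [10]. That proof has four ingredients:

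1. a Wasserstein stability estimate in which only one of the two measures has a bounded moment;
2. moment bounds for the interacting system, uniform in $N$;
3. a convergence theorem for the weighted mean of independent samples;
4. an exceptional event, whose contribution is estimated separately.

Lemma 3.1 is a variant of the first ingredient, and the idea of a one-sided estimate is theirs. Our change is to compare with a fixed vector and keep two explicit remainders, which makes the other three ingredients unnecessary. Under fourth moments it also gives the $L^2$ rate $N^{-1/2}$, where [8, Remark 2.7] gives $N^{-1/4}$. On the other hand, [8] covers non-smooth objectives and $L^p$ errors, which we do not consider.

#### 1.1.3. Related work on convergence to global minimizers

Fornasier, Klock and Riedl [6] introduced the scheme that combines a second-moment inequality, a lower bound on the mass near the minimizer, and a quantitative Laplace principle. Gradient terms were added in [19] and two classes in [4]. We keep this scheme.

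Its longest step is the mass bound, which these papers prove with an exponential mollifier and a decomposition of its support. In [4, Lemma C.3] there are three regions for the gradient terms, and the corresponding estimate for the consensus terms is imported from [6, 19]. Lemma 4.1(b) replaces both estimates. Powers of $r^2-|x|^2$ are classical barriers for non-divergence equations, as in Krylov–Safonov theory [16], and a different polynomial test function is used for CBO in [7].

### 1.2. Notation

We write $B_r(x)$ for the open Euclidean ball and $s_+=\max\{s,0\}$. The space $\mathcal P_p$ of probability measures on $\mathbb R^d$ with finite $p$-th moment carries the Wasserstein distance $W_p$. The Lévy–Prokhorov distance is $d_{LP}$. Markov's inequality gives $d_{LP}^2\le W_1$.

Constants $C$ may change from line to line. They may depend on the losses, the parameters (including $\alpha$), the initial laws and the horizon $T$, but never on the numbers of particles. In Section 4 all constants are named and are independent of $\alpha$.

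### 1.3. Organization of the paper

Section 2 states the model and the three theorems. Sections 3, 4 and 5 prove well-posedness, concentration and the mean-field limit, respectively. Section 4 is independent of the other two. Section 6 concludes.

## 2. CBO for clustered federated learning

### 2.1. Model formulation

Fix $\alpha,\lambda_1,\lambda_2,\sigma_1,\sigma_2,T>0$ and proportions $w_1,w_2>0$ with $w_1+w_2=1$. The following assumption is in force throughout.

**Assumption 1.** Each $L_k$ is differentiable and bounded below, and $\nabla L_k$ is $M$-Lipschitz, where $M>0$.

Adding a constant to $L_k$ does not change the model, so we take $\inf L_k=0$. Set

$$
\omega_k=e^{-\alpha L_k}\in(0,1],\qquad m_k[\mu]=\frac{\int x\,\omega_k\,d\mu}{\int\omega_k\,d\mu}.
$$

The map $m_k$ is continuous on $\mathcal P_2$, since both integrands are continuous and grow at most linearly.

All the dynamics below are instances of one equation. A particle of class $k$ with *input* $u$ solves

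$$
dX_t=-\big[\lambda_1(X_t-u_t)+\lambda_2\nabla L_k(X_t)\big]dt+\sigma_1|X_t-u_t|\,dB_t+\sigma_2|\nabla L_k(X_t)|\,d\widetilde B_t,\qquad X_0\sim\rho_0^k. \tag{2.1}
$$

Here $B,\widetilde B$ are $d$-dimensional Brownian motions, and $B,\widetilde B,X_0$ are independent. For a value $u\in\mathbb R^d$ of the input, the generator is $\mathcal A^k_u\phi=b\cdot\nabla\phi+a\,\Delta\phi$, where

$$
b=-\lambda_1(x-u)-\lambda_2\nabla L_k(x),\qquad a=\tfrac12\sigma_1^2|x-u|^2+\tfrac12\sigma_2^2|\nabla L_k(x)|^2 .
$$

The *particle system* consists of $X^1,\dots,X^N$, of which $N_k\ge1$ have class $k$. Their initial values and noises are independent. A particle of class $k$ has input $m_k[\rho^N_t]$, where

$$
\rho^{k,N}_t=\frac1{N_k}\sum_{i\text{ of class }k}\delta_{X^i_t},\qquad \rho_t^N=\frac1N\sum_{i=1}^N\delta_{X^i_t}.
$$

The coefficients of this system are locally Lipschitz. They grow at most linearly, because $|m_k[\rho^N_t]|\le\max_i|X^i_t|$. For each fixed $N$ and $\rho_0^k\in\mathcal P_2$ there is therefore a unique strong solution, and $\mathbb E\sup_{t\le T}|X_t^i|^2<\infty$.

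The *mean-field system* consists of one particle $\overline X^k$ of each class, with input $m_k[\rho_t]$, where

$$
\rho_t^k=\operatorname{Law}(\overline X^k_t),\qquad \rho_t=w_1\rho^1_t+w_2\rho_t^2 .
$$

**Definition 2.1.** Two weakly continuous curves of probability measures $\rho^1,\rho^2$ form a *weak solution* of the Fokker–Planck system if the points $u_t^k=m_k[w_1\rho_t^1+w_2\rho_t^2]$ are defined and bounded on $[0,T]$, and

$$
\int\phi\,d\rho^k_t=\int\phi\,d\rho^k_0+\int_0^t\!\!\int\mathcal A^k_{u^k_s}\phi\,d\rho^k_s\,ds \tag{2.2}
$$

for $k=1,2$, all $t\le T$ and all $\phi\in C_c^\infty(\mathbb R^d)$.

The curves $u^k$ are automatically continuous, hence bounded, when $\rho^1,\rho^2\in C([0,T],\mathcal P_2)$. The same holds for all weakly continuous curves if the losses grow quadratically, since $x\,\omega_k$ is then bounded. For continuous $u^k$, (2.2) is equivalent to the differentiated form used in [4].

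### 2.2. Main theoretical results

**Assumption 2.** Each $L_k$ is either bounded or has quadratic growth, meaning that $L_k(x)\ge c_0|x|^2$ for some $c_0>0$ and all large $|x|$.

**Theorem 2.1 (Well-posedness).** *Let Assumptions 1 and 2 hold and let $\rho_0^1,\rho_0^2\in\mathcal P_2$. The mean-field system has a strong solution on $[0,T]$, pathwise unique among solutions with bounded consensus points. Its laws belong to $C([0,T],\mathcal P_2)$ and form the unique weak solution of the Fokker–Planck system with these initial data. If $\rho_0^1,\rho_0^2\in\mathcal P_4$, then $\mathbb E\sup_{t\le T}|\overline X^k_t|^4<\infty$.*

For a particle $X^i$ of class $k$, let $Y^i$ solve (2.1) with the same initial value and noise, but with the mean-field input $m_k[\rho_t]$. The processes $Y^i$ are independent, and $Y^i$ has the law of $\overline X^k$.

**Theorem 2.2 (Mean-field limit).** *Let Assumptions 1 and 2 hold and let $\rho_0^1,\rho_0^2\in\mathcal P_4$. Then*

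$$
\max_{i\le N}\ \mathbb E\sup_{t\le T}|X^i_t-Y^i_t|^2\le C\epsilon_N,\qquad \epsilon_N:=\frac1N+\Big|\frac{N_1}N-w_1\Big|^2. \tag{2.3}
$$

*If $N\to\infty$ with $N_1/N\to w_1$, then for $k=1,2$ and every $\zeta>0$,*

$$
\mathbb P\Big(\sup_{t\le T}d_{LP}(\rho^{k,N}_t,\rho^k_t)\ge\zeta\Big)\longrightarrow0. \tag{2.4}
$$

**Remark 1.** Assumption 1 of [4] contains ours and also requires $\nabla L_k$ to be bounded. That is incompatible with the quadratic growth required in [4, Theorem 2.2], so no loss satisfies the literal hypotheses of that theorem. Our proof does not exploit this. We drop the gradient bound and allow both growth regimes, which covers both natural corrections of the statement.

**Assumption 3.** Each $L_k$ has a minimizer $\theta_k^*$, and $\inf\{L_k(x):|x-\theta_k^*|\ge s\}>0$ for every $s>0$.

This follows from [4, Assumption 2], under which the infimum is at least $\min\{(\eta_ks)^{1/\nu_k},L^k_\infty\}$ in the notation used there. Put

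$$
\mathcal V(t)=\frac12\sum_{k=1}^2\int|x-\theta_k^*|^2\,d\rho^k_t,\qquad \kappa=2\lambda_1-2\lambda_2M-d\sigma_1^2-d\sigma_2^2M^2 .
$$

**Theorem 2.3 (Concentration near the minimizers).** *Let Assumptions 1 and 3 hold and let $\kappa>0$. Suppose that $\rho_0^k\in\mathcal P_2$ and $\rho_0^k(B_r(\theta_k^*))>0$ for $k=1,2$ and all $r>0$. For every $\varepsilon>0$, $\tau\in(0,1)$ and $T>0$ there is $\alpha_0$ such that, for all $\alpha>\alpha_0$, every weak solution with $\rho^1,\rho^2\in C([0,T],\mathcal P_2)$ satisfies*

$$
\mathcal V(t)\le\max\big\{\varepsilon,\ \mathcal V(0)\,e^{-(1-\tau)\kappa t}\big\}\qquad\text{for all }t\in[0,T]. \tag{2.5}
$$

**Remark 2.** For $\varepsilon<\mathcal V(0)$, take $T=T^*:=\frac{1}{(1-\tau)\kappa}\log\frac{\mathcal V(0)}{\varepsilon}$. Then $\mathcal V(T^*)\le\varepsilon$, and $\mathcal V(t)\le\mathcal V(0)e^{-(1-\tau)\kappa t}$ until $\mathcal V$ first reaches $\varepsilon$. With the losses, initial laws and remaining parameters fixed, $\alpha_0$ depends only on $\varepsilon$ and $\tau$. This is [4, Theorem 2.3].

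## 3. Well-posedness of the mean-field equations

The next lemma concerns square-integrable random vectors on an arbitrary probability space. In Section 5 that space will be the set of particle labels, so we denote its expectation by $\langle\cdot\rangle$. We write $\|X\|=\langle|X|^2\rangle^{1/2}$ and $m[X]=m[\operatorname{Law}X]$, and omit the index $k$.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $X$, we have $|m[X]|\le C(1+\|X\|)$.*

*(b) For every $R>0$ there is $C_R$ such that, for all $X,Y$ and all $c\in\mathbb R^d$ with $|c|\le R$,*

$$
|m[X]-c|\le C_R\Big(\|X-Y\|+(\|Y\|-R)_++\big|\langle(Y-c)\,\omega(Y)\rangle\big|\Big). \tag{3.1}
$$

*Proof.* Since $\nabla L$ is $M$-Lipschitz, $L(x)\le C(1+|x|^2)$ and

$$
0\le L\big(x-\nabla L(x)/M\big)\le L(x)-|\nabla L(x)|^2/(2M).
$$

Hence $|\nabla\omega|^2\le\alpha M\cdot2\alpha Le^{-2\alpha L}\le\alpha M$, so $\omega$ is $\sqrt{\alpha M}$-Lipschitz.

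(a) If $L$ is bounded, then $|m[X]|\le e^{\alpha\sup L}\|X\|$. Otherwise $|x|^2\le C(1+L(x))$. Let $\ell=\langle L(X)\rangle$. Averaging the inequality $(L-\ell)(e^{-\alpha L}-e^{-\alpha\ell})\le0$ gives $\langle L(X)\omega(X)\rangle\le\ell\,\langle\omega(X)\rangle$. By Jensen's inequality,

$$
|m[X]|^2\le\frac{\langle|X|^2\omega(X)\rangle}{\langle\omega(X)\rangle}\le C(1+\ell)\le C(1+\|X\|^2).
$$

(b) Let $\eta=\|X-Y\|+(\|Y\|-R)_+$, so that $\|X\|,\|Y\|\le R+\eta$. If $\eta\ge1$, part (a) gives $|m[X]-c|\le C(1+R+\eta)+R\le C_R\,\eta$.

If $\eta<1$, Jensen's inequality gives $\langle\omega(X)\rangle\ge e^{-\alpha\langle L(X)\rangle}\ge1/C_R$. Moreover,

$$
\langle\omega(X)\rangle\,(m[X]-c)=\langle(X-Y)\,\omega(X)\rangle+\big\langle(Y-c)\,(\omega(X)-\omega(Y))\big\rangle+\langle(Y-c)\,\omega(Y)\rangle .
$$

By Cauchy–Schwarz, the first two terms on the right have total norm at most $\big(1+(2R+1)\sqrt{\alpha M}\big)\|X-Y\|$. ∎

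Take $c=m[Y]$, and use (a) to enlarge $R$ so that it also bounds $|c|$. Both remainders in (3.1) vanish, and we obtain

$$
|m[X]-m[Y]|\le C_R\|X-Y\|\qquad\text{whenever }\|Y\|\le R. \tag{3.2}
$$

We also record the standard estimates for (2.1).

**Lemma 3.2.** *Let $\rho_0^k\in\mathcal P_2$. For every progressively measurable input with $\mathbb E\int_0^T|u_s|^2ds<\infty$, equation (2.1) has a unique strong solution $X^u$. For the same initial value and noise, and $t\le T$,*

$$
\mathbb E\sup_{s\le t}|X^u_s-X^v_s|^2\le C\int_0^t\mathbb E|u_s-v_s|^2ds,\qquad
\mathbb E\sup_{s\le t}|X^u_s|^2\le C\Big(1+\int_0^t\mathbb E|u_s|^2ds\Big).
$$

*If $u$ is bounded and $\rho_0^k\in\mathcal P_4$, then $\mathbb E\sup_{s\le T}|X^u_s|^4<\infty$.*

*Proof.* The coefficients are globally Lipschitz in $(x,u)$, so existence, uniqueness and finiteness of the moments are classical [15, Section 2.5]. Let $f(t)$ be the left side of the first estimate. Cauchy–Schwarz, Doob's inequality and Itô's isometry give $f(t)\le C\int_0^t(f(s)+\mathbb E|u_s-v_s|^2)\,ds$, and Grönwall's inequality proves that estimate. The second follows by taking $v=0$. ∎

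*Proof of Theorem 2.1.* For a bounded Borel curve $u=(u^1,u^2):[0,T]\to\mathbb R^{2d}$, let $X^{k,u}$ solve (2.1) for class $k$ with input $u^k$. Let $J$ be an independent label with $\mathbb P(J=k)=w_k$, and set

$$
\Phi(u)_t=\big(m_1[X^{J,u}_t],\,m_2[X^{J,u}_t]\big).
$$

Solutions of the mean-field system with bounded consensus points correspond exactly to fixed points of $\Phi$. By dominated convergence, $t\mapsto X_t^{k,u}$ is continuous in $L^2$, so $\Phi(u)$ is continuous.

**Step 1: An invariant set.** Lemmas 3.1(a) and 3.2 give a constant $K$ with

$$
|\Phi(u)_t|^2\le K\Big(1+\int_0^t|u_s|^2ds\Big).
$$

Thus $\Phi$ maps the closed set $\mathcal K=\{u\in C([0,T],\mathbb R^{2d}):|u_t|^2\le Ke^{Kt}\text{ for all }t\}$ into itself. By Grönwall's inequality, $\mathcal K$ contains every fixed point.

**Step 2: Contraction.** By Lemma 3.2, $\|X_t^{J,u}\|$ is bounded uniformly in $u\in\mathcal K$ and $t\le T$. So (3.2) and Lemma 3.2 give

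$$
|\Phi(u)_t-\Phi(v)_t|^2\le C\int_0^t|u_s-v_s|^2ds\qquad(u,v\in\mathcal K).
$$

Iterating, $\|\Phi^n(u)-\Phi^n(v)\|_\infty^2\le\frac{(CT)^n}{n!}\|u-v\|_\infty^2$. Some iterate is therefore a contraction, and $\Phi$ has exactly one fixed point.

The fourth-moment bound comes from Lemma 3.2, and (2.2) from Itô's formula. Appendix A shows that every weak solution arises from a fixed point of $\Phi$, which gives uniqueness of weak solutions. ∎

## 4. Large time behavior and consensus formation

In this section Assumptions 1 and 3 hold and $\kappa>0$. Write $y=x-\theta_k^*$. Since $\nabla L_k(\theta_k^*)=0$,

$$
|\nabla L_k(x)|\le M|y|,\qquad L_k(x)\le\tfrac12M|y|^2. \tag{4.1}
$$

**Lemma 4.1.** *Let $\delta,r>0$ and $\tau\in(0,1)$, and suppose that $|u-\theta_k^*|\le\delta$. The following inequalities hold on $\mathbb R^d$.*

*(a) With $C_\tau=(\lambda_1+d\sigma_1^2)^2/(\tau\kappa)+d\sigma_1^2/2$,*

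$$
\mathcal A^k_u\big(\tfrac12|y|^2\big)\le-\big(1-\tfrac\tau2\big)\kappa\cdot\tfrac12|y|^2+C_\tau\delta^2 .
$$

*(b) The $C^2$ function $\phi_k=(r^2-|y|^2)_+^3$ satisfies $\mathcal A_u^k\phi_k\ge-p\,\phi_k$, where $p$ depends only on $\delta,r,d,M,\lambda_1,\lambda_2,\sigma_1,\sigma_2$.*

*Proof.* (a) By (4.1) and $|x-u|\le|y|+\delta$,

$$
b\cdot y+d\,a\le-\tfrac\kappa2|y|^2+(\lambda_1+d\sigma_1^2)\,\delta|y|+\tfrac12d\sigma_1^2\delta^2 .
$$

The middle term is at most $\frac{\tau\kappa}4|y|^2+\frac{(\lambda_1+d\sigma_1^2)^2}{\tau\kappa}\delta^2$.

(b) Both sides vanish for $|y|\ge r$, so let $h=r^2-|y|^2>0$. Then

$$
\nabla\phi_k=-6h^2y,\qquad\Delta\phi_k=24h|y|^2-6dh^2 .
$$

The noise controls the whole drift: by Cauchy–Schwarz, $|b|^2\le\Lambda a$ with $\Lambda=2(\lambda_1^2/\sigma_1^2+\lambda_2^2/\sigma_2^2)$. The arithmetic–geometric mean inequality gives

$$
6h^2|b||y|\le12ah|y|^2+\tfrac34\Lambda h^3,\qquad (d+2)h\le2r^2+\frac{(d+2)^2h^2}{8r^2}.
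$$

Using these in turn, together with $|y|^2=r^2-h$, we get

$$
\mathcal A^k_u\phi_k\ \ge\ -\tfrac34\Lambda h^3+6ah\big(2r^2-(d+2)h\big)\ \ge\ -\frac34\Big(\Lambda+\frac{(d+2)^2a}{r^2}\Big)h^3 .
$$

Finally, $a\le\frac12\sigma_1^2(r+\delta)^2+\frac12\sigma_2^2M^2r^2$ for $|y|<r$. ∎

*Proof of Theorem 2.3.* Identity (2.2) extends to every $C^2$ function with bounded Hessian. Indeed, after mollification and cutoff, all integrands are bounded by a fixed multiple of $1+|x|^2$, and the second moments are bounded on $[0,T]$. In particular, both test functions of Lemma 4.1 are admissible.

**Step 1: Choice of constants.** Define $\delta>0$ by $2C_\tau\delta^2=\tau\kappa\varepsilon/2$. By Assumption 3, there is $q>0$ such that $L_k\ge2q$ outside $B_{\delta/2}(\theta_k^*)$ for both $k$. Let $r=\sqrt{2q/M}$, so that $L_k\le q$ on $B_r(\theta_k^*)$ by (4.1). With $p$ and $\phi_k$ as in Lemma 4.1, set

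$$
\beta=\min_{k}\ w_k\,r^{-6}e^{-pT}\!\int\phi_k\,d\rho_0^k>0,\qquad H=\sqrt{2\max\{\varepsilon,\mathcal V(0)\}}+|\theta_1^*-\theta_2^*|,
$$

$$
\alpha_0=\frac1q\log\Big(1+\frac{2H}{\beta\delta}\Big).
$$

Let $\alpha>\alpha_0$. Let $S$ be the first time at which the continuous function $\max_k|m_k[\rho_t]-\theta_k^*|$ is at least $\delta$, and put $S=T$ if there is no such time.

**Step 2: Estimates up to time $S$.** For almost every $t<S$, Lemma 4.1(a) gives

$$
\mathcal V'\le-(1-\tau)\kappa\mathcal V-\tfrac{\tau\kappa}2(\mathcal V-\varepsilon).
$$

Thus $\mathcal V$ decreases while it exceeds $\varepsilon$. If $\mathcal V(t)>\varepsilon$ at some $t\le S$, it follows that $\mathcal V>\varepsilon$ throughout $[0,t]$, and hence $\mathcal V'\le-(1-\tau)\kappa\mathcal V$ there. This proves (2.5) on $[0,S]$.

Lemma 4.1(b) gives $\int\phi_k\,d\rho^k_S\ge e^{-pT}\int\phi_k\,d\rho_0^k$. Since $\phi_k\le r^6\mathbf 1_{B_r(\theta_k^*)}$ and $\rho_S\ge w_k\rho_S^k$, we obtain the first bound below. The second follows from (2.5) at time $S$ and the triangle inequality:

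$$
\rho_S(B_r(\theta_k^*))\ge\beta,\qquad\int|x-\theta_k^*|\,d\rho_S\le H .
$$

**Step 3: The threshold is never reached.** By Step 2, $\int\omega_k\,d\rho_S\ge\beta e^{-\alpha q}$. Outside $B_{\delta/2}(\theta_k^*)$ we have $\omega_k\le e^{-2\alpha q}$. Therefore, for both $k$,

$$
|m_k[\rho_S]-\theta_k^*|\le\frac{\int|x-\theta_k^*|\,\omega_k\,d\rho_S}{\int\omega_k\,d\rho_S}\le\frac\delta2+\frac{H}{\beta}e^{-\alpha q}<\delta .
$$

By the definition of $S$, this forces $S=T$. ∎

## 5. Mean-field limit

*Proof of Theorem 2.2.* Write $c^k_t=m_k[\rho_t]$. By Theorem 2.1, the fourth moments of $\rho_t^k$ are bounded on $[0,T]$, and there is $R\ge1$ with $|c_t^k|\le R$ and $\int|x|^2d\rho_t^k\le R^2$ for all $k$ and $t$.

**Step 1: The coupling estimate.** Let $D(t)=\max_i\mathbb E\sup_{s\le t}|X^i_s-Y^i_s|^2$, which is finite for each $N$. Lemma 3.2 gives

$$
D(t)\le C\sum_{k=1}^2\int_0^t\mathbb E\big|m_k[\rho_s^N]-c_s^k\big|^2ds. \tag{5.1}
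$$

Fix $s$ and $k$, and set

$$
g(x)=(x-c_s^k)\,\omega_k(x),\qquad G=\frac1N\sum_ig(Y^i_s),\qquad Q=\frac1N\sum_i|Y^i_s|^2 .
$$

For each realization, apply (3.1) on $\{1,\dots,N\}$ with the uniform measure, to $i\mapsto X^i_s$, $i\mapsto Y^i_s$ and $c=c_s^k$. The constant $C_R$ does not depend on the realization. Squaring and taking expectations gives

$$
\mathbb E\big|m_k[\rho_s^N]-c_s^k\big|^2\le3C_R^2\Big(D(s)+\mathbb E\big(\sqrt Q-R\big)_+^2+\mathbb E|G|^2\Big). \tag{5.2}
$$

Both $Q$ and $G$ are averages of $N$ independent variables with uniformly bounded variances. Since $R\ge1$ and $\mathbb EQ\le R^2$,

$$
\big(\sqrt Q-R\big)_+\le(Q-R^2)_+\le|Q-\mathbb EQ|,\qquad\text{so}\qquad\mathbb E\big(\sqrt Q-R\big)_+^2\le C/N .
$$

The definition of $c_s^k$ says that $\int g\,d\rho_s=0$. Hence

$$
\mathbb EG=\Big(\frac{N_1}N-w_1\Big)\int g\,d(\rho_s^1-\rho_s^2),\qquad\text{so}\qquad\mathbb E|G|^2\le C\epsilon_N .
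$$

Now (5.1) and (5.2) give $D(t)\le C\int_0^t(D(s)+\epsilon_N)\,ds$, and Grönwall's inequality proves (2.3).

**Step 2: Empirical measures.** Let $\bar\rho_t^{k,N}$ be the empirical measure of those $Y^i_t$ that have class $k$. Pairing $X^i$ with $Y^i$ and using $d_{LP}^2\le W_1$, we get

$$
\mathbb E\sup_{t\le T}d_{LP}\big(\rho_t^{k,N},\bar\rho_t^{k,N}\big)^2\le\sqrt{D(T)}\longrightarrow0 .
$$

Varadarajan's theorem states that the empirical measures of an i.i.d. sequence in a separable metric space converge almost surely to the common law, weakly and hence in $d_{LP}$ [5, Theorems 11.4.1 and 11.3.3]. Apply it in $C([0,T],\mathbb R^d)$ to the paths $Y^i$ of class $k$, noting that $N_k\to\infty$.

Evaluation at time $t$ is $1$-Lipschitz, so it does not increase $d_{LP}$. Thus $\sup_{t\le T}d_{LP}(\bar\rho_t^{k,N},\rho_t^k)$ is at most the distance on path space, and tends to zero in probability. The triangle inequality gives (2.4). ∎

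**Remark 3.** Fourth moments were used only for the variance of $Q$. For $\rho_0^k\in\mathcal P_2$, use $(\sqrt Q-R)_+^2\le|Q-\mathbb EQ|$ instead. The expectation of the right side is at most $2R^2$, and it tends to zero for each $s$ by the law of large numbers in $L^1$. By dominated convergence and Grönwall's inequality, $D(T)\to0$. So (2.4) holds under second moments alone.

## 6. Conclusions

The three theorems of [4] follow from two inequalities: (3.1) for the consensus point and Lemma 4.1(b) for the mass near a minimizer. Together they also give a guarantee for finitely many users. Under the hypotheses of Theorems 2.2 and 2.3, with $T=T^*$ and $\alpha>\alpha_0$,

$$
\frac12\sum_{k=1}^2\mathbb E\int|x-\theta_k^*|^2\,d\rho^{k,N}_{T^*}\le2\varepsilon+C\epsilon_N .
$$

This follows from (2.3), (2.5) and $|X^i-\theta_k^*|^2\le2|Y^i-\theta_k^*|^2+2|X^i-Y^i|^2$.

As in [4], the results concern a finite horizon. The constant $C$ depends on $\alpha$ and $T$, and $\alpha_0$ grows with $T$. We do not address estimates that are uniform in time.

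## Appendix A. Uniqueness of weak solutions

We use the following case of the superposition principle [2, Theorem 1.1].

> Let $a\ge0$ and $b$ be Borel and locally bounded on $[0,T]\times\mathbb R^d$. Let $(\mu_t)$ be a weakly continuous curve of probability measures that solves $\partial_t\mu=\Delta(a\mu)-\nabla\cdot(b\mu)$ in the weak sense. If
> $$\int_0^T\!\!\int\frac{a+|b\cdot x|}{1+|x|^2}\,d\mu_t\,dt<\infty,$$
> then the $\mu_t$ are the time marginals of a solution of the martingale problem for $b\cdot\nabla+a\Delta$.

Let $(\rho^1,\rho^2)$ be a weak solution and freeze its bounded consensus points $u=(u^1,u^2)$. Then $\rho^k$ solves the linear equation with generator $\mathcal A^k_{u^k_t}$. The integrability condition holds because $a+|b\cdot x|\le C(1+|x|^2)$.

Both $b$ and $\sqrt{2a}$ are Lipschitz in $x$ and grow at most linearly, uniformly in $t$. The martingale problem with initial law $\rho_0^k$ therefore has only one solution [21], and by Itô's formula this is the law of $X^{k,u}$. Hence $\rho_t^k=\operatorname{Law}(X_t^{k,u})$, which means that $u=\Phi(u)$. The fixed point is unique by Section 3, so the weak solution is unique. ∎
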